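\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Factorial Sensitivity of Imputation under the\\ No Self-Censoring Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The no self-censoring (NSC) model has been proposed as a benchmark for non-monotone missing data, with departures from it indexed by the conditional log odds ratio $\lambda$ between an outcome and its own missingness indicator. We ask how small $\lambda$ must be before it is safe to call it a small departure. For a participant with $s$ missing outcomes, we show that the imputed log odds of any event change by at most $B_s|\lambda|$, where $B_s=1,4,18,104,750,6492,\ldots$ is asymptotic to $s!/(\log2)^s$. This constant is optimal for categorical outcomes. For binary outcomes the growth is also factorial, and the imputed prevalence can move in the direction opposite to $\lambda$. With six visits, raising the odds ratio from $0.997$ to $1.003$ can lower the imputed prevalence among participants who miss every visit from about $99\%$ to about $1\%$. Factorial growth persists when the outcomes are nearly independent fair coins given the missingness pattern. As a consequence, estimating the prevalence of $K$ binary outcomes under exact NSC has minimax sample complexity $(K!)^2e^{O(K)}$ when a fixed fraction of participants miss every visit, although the observed table has only $3^K$ cells. When visits are missed independently at rate $\rho$, estimating the full data distribution has sample complexity $K^{2\rho K}e^{O(K)}$.
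\end{abstract}

\section{Introduction}

Participants in longitudinal studies often miss a visit and return for a later one. Any analysis of the resulting non-monotone missing data rests on assumptions that the data cannot verify. It is therefore customary to adopt a benchmark assumption and to report how the conclusions change as a sensitivity parameter moves away from it. Such a report is usually read with two expectations. A parameter value close to zero should change little. Also, if missed visits are assumed more likely to conceal an event, such as drug use, then the estimated prevalence of that event should rise.

One candidate benchmark is the no self-censoring (NSC) model of \citet{shpitser} and \citet{sadinle}, in which each outcome is independent of its own missingness indicator given the remaining outcomes and indicators. \citet{sadinle} identified the full data distribution by a recursion over missingness patterns. They noted that the plug-in estimator is consistent and extended the recursion to specified departures from NSC. \citet{malinsky} developed semiparametric inference for a fixed number $K$ of outcomes. \citet{ren} gave a multiple imputation algorithm for binary outcomes and argued that NSC is a better anchor for sensitivity analysis than missingness at random. Their sensitivity parameter is an offset $\lambda$ in each logistic imputation model, and they applied the method to a cocaine treatment trial with six monthly visits.

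It is known that conditional parameters of this kind differ from the marginal ones about which investigators have opinions \citep{tompsett}. To our knowledge, however, the worst-case effect of $\lambda$ has not been determined, nor has the dependence on $K$ of the sample size needed in the unrestricted NSC model. Outside the missing data literature, the closest work is that of \citet{schulman}, who showed that identification formulas for causal effects can be badly conditioned.

In this paper, we show that both expectations above can fail under NSC. The identifying recursion can amplify a departure by a factor of $K!\,e^{O(K)}$, with either sign, and we find the optimal factor for categorical outcomes. Sampling error is amplified in the same way, so the necessary sample size exceeds every polynomial in the number of observed cells. The reason is that, for a suitable family of distributions, the recursion is a nonlinear form of Abel--Gontcharoff interpolation, in which a polynomial is recovered from one zero of each derivative. The constant $\log2$, expansions over ordered partitions, and the extremal role of alternating nodes are classical in that subject \citep{whittaker,schoenberg,kung}. We borrow the last of these ideas for our binary examples.

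Section 2 reviews the model and establishes the sharp bound. Section 3 studies binary outcomes, first for a fixed number of visits and then under weak dependence. Section 4 applies the results to sample size, and Section 5 discusses their scope.

\section{Methods}

Let $Y=(Y_1,\ldots,Y_K)$, where each $Y_k$ takes values in a finite subset of $[0,1]$. Binary outcomes take values in $\{0,1\}$. Let $M_k=1$ when $Y_k$ is missing, and identify $M$ with the set $S=\{k:M_k=1\}\subseteq[K]=\{1,\ldots,K\}$. We write $s=|S|$ and $t=|T|$, and use $y_S$ and $y_{-S}$ for the coordinates of $y$ inside and outside $S$. A full law $p(y,S)$ determines an observed law $q(y_{-S},S)$ and a pattern distribution $\mu(S)$. All laws are strictly positive.

With $\bar Y=K^{-1}\sum_kY_k$, the prevalence is $\theta(p)=\E\bar Y$ and the prevalence in pattern $S$ is $\theta_S(p)=\E(\bar Y\mid S)$. We abbreviate $\theta_{[K]}$ to $\theta_*$. For a function $f$, let $\|f\|=\max|f|$ and $\osc f=\max f-\min f$. The symbol $e^{O(K)}$ denotes a factor between $C^{-K}$ and $C^K$.

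\subsection{Sensitivity Model Anchored at NSC}

The sensitivity model of \citet{ren}, with all the interactions that NSC allows, is
\begin{equation}
\log p(y,S)=\lambda\sum_{k\in S}y_k+\sum_{T\subseteq S}\eta_T(y_{-T}),
\label{eq:model}
\end{equation}
where the functions $\eta_T$ are arbitrary. NSC is the case $\lambda=0$. For binary outcomes, $e^\lambda$ is the odds ratio between $Y_k$ and $M_k$ given all other variables.

For every $q$ and $\lambda$, exactly one law $p_{q,\lambda}$ of the form (\ref{eq:model}) has observed law $q$ \citep{sadinle}. Indeed, summing over $y_S$ forces
\[
\eta_S(y_{-S})=\log q(y_{-S},S)-\log\sum_{y_S}\exp\Big\{\lambda\sum_{k\in S}y_k+\sum_{T\subsetneq S}\eta_T(y_{-T})\Big\}.
\]
Imputation with saturated regressions and offset $\lambda$ targets $p_{q,\lambda}$. A sensitivity analysis holds $q$ fixed and varies $\lambda$.

We compare the imputation distributions $p(y_S\mid y_{-S},S)$ of two laws through the pseudometric
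\[
d_S(p,p')=\max_{y_{-S}}\ \osc_{y_S}\log\frac{p'(y,S)}{p(y,S)}.
\]
The imputed log odds of any event differ by at most $d_S$. Since $\expit(v)=1/(1+e^{-v})$ has slope at most $1/4$, the imputation distributions are within $d_S/4$ in total variation.

\subsection{A Sharp Bound on Sensitivity}

Define $F_0=1$, $B_0=0$ and, for $s\geq1$,
\begin{equation}
F_s=\sum_{t<s}\binom st F_t,\qquad B_s=s+\sum_{t<s}\binom st B_t.
\label{eq:FB}
\end{equation}
The $F_s$ are the ordered Bell numbers. The two exponential generating functions are $1/(2-e^v)$ and $ve^v/(2-e^v)$. Hence $B_s=2sF_{s-1}$ for $s\ge2$, and the pole at $\log 2$ gives $B_s\sim s!/(\log2)^s$. Induction in (\ref{eq:FB}) gives $F_s\le s!/(\log2)^s\le2^ss!$.

\begin{theorem}
\label{thm:bound}
(a) Let $q,q'$ be observed laws and put $\Delta_T=\osc\log\{q'(\cdot,T)/q(\cdot,T)\}$. Then
\[
d_S(p_{q,\lambda},p_{q',\lambda'})\le B_s|\lambda-\lambda'|+\sum_{T\subsetneq S}F_{s-t}\,\Delta_T .
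\]

(b) Let $p$ be any full law with observed law $q$. Suppose that, for all $S$ and $k\in S$, changing $y_k$ alone changes $\log\{p(y,S)/p(y,S\setminus\{k\})\}$ by at most $\varepsilon$. Then $d_S(p,p_{q,0})\le4B_s\varepsilon$.

(c) For every $K\ge2$, there is a sequence of observed laws $q$, with $2K$ categories per outcome, along which
\[
\theta_*(p_{q,\lambda})\to\expit(B_K\lambda)\quad\text{and}\quad d_{[K]}(p_{q,\lambda},p_{q,0})\to B_K|\lambda|
\]
for every $\lambda$. Thus the constant $B_K$ in (a) cannot be reduced.
\end{theorem}

\begin{proof}
(a) Write $p=p_{q,\lambda}$ and $p'=p_{q',\lambda'}$, and let $\zeta_T=\eta_T'-\eta_T$. Then $\log\{p'(y,S)/p(y,S)\}=G_S(y)+\zeta_S(y_{-S})$, where
\[
G_S(y)=(\lambda'-\lambda)\sum_{k\in S}y_k+\sum_{T\subsetneq S}\zeta_T(y_{-T}).
\]
Summing $p'$ over $y_S$ gives
\begin{equation}
\zeta_S(y_{-S})=\log\frac{q'(y_{-S},S)}{q(y_{-S},S)}-\log\E_p\big(e^{G_S}\mid y_{-S},S\big).
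\label{eq:zeta}
\end{equation}
Put $D_S=s|\lambda'-\lambda|+\sum_{T\subsetneq S}\osc\zeta_T$, so that $d_S\le\osc G_S\le D_S$. The last logarithm in (\ref{eq:zeta}) lies between $\min G_S$ and $\max G_S$. Therefore $\osc\zeta_S\le\Delta_S+D_S$, and
\[
D_S\le s|\lambda'-\lambda|+\sum_{T\subsetneq S}(\Delta_T+D_T).
\]
Assume inductively that each $D_T$ on the right satisfies the asserted bound. The resulting coefficient of $|\lambda'-\lambda|$ is $B_s$, and that of $\Delta_V$ is $1+\sum_{V\subsetneq T\subsetneq S}F_{|T\setminus V|}=F_{|S\setminus V|}$, both by (\ref{eq:FB}).

(b) Let $h_S=\log\{p(\cdot,S)/p_{q,0}(\cdot,S)\}$ and $\zeta_T=\sum_{V\subseteq T}(-1)^{|T\setminus V|}h_V$. Then $h_S=\sum_{T\subseteq S}\zeta_T$ and $\zeta_\emptyset=0$. For $k\in T$, the function $\zeta_T$ is a signed sum of $2^{t-1}$ differences $h_V-h_{V\setminus\{k\}}$, each of which varies by at most $\varepsilon$ with $y_k$. So $\zeta_T$ varies by at most $t2^{t-1}\varepsilon$ with $y_T$.

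The observed laws agree, so for each $y_{-T}$ the function $h_T$ takes both a nonpositive and a nonnegative value. It follows that
\[
\|\zeta_T\|\le t2^{t-1}\varepsilon+\sum_{V\subsetneq T}\|\zeta_V\|\le(2B_t-t)\varepsilon .
\]
The second inequality holds by induction, using (\ref{eq:FB}) and $\sum_{V\subsetneq T}|V|=t2^{t-1}-t$. Applying it once more gives $d_S\le s2^{s-1}\varepsilon+2\sum_{T\subsetneq S}\|\zeta_T\|\le4B_s\varepsilon$.

(c) Label the categories by pairs $(\ell,\sigma)$, with level $\ell\in[K]$ and sign $\sigma=\pm1$. Give $(\ell,\sigma)$ the numerical value $(1+\sigma)/2-\sigma\ell/L$, where $L\to\infty$. The sign of a nonempty subvector is defined as the sign of its first coordinate of lowest level. Call $y_{-T}$ admissible if all its levels exceed $t$.

Define an NSC law $p$ by the following terms, up to a normalizing constant.
\begin{itemize}
\item If $|V|=\ell-1\le K-2$, let $\eta_V(y_{-V})=L^\ell$ when one coordinate of $y_{-V}$ has level $\ell$, all the others have higher levels, and that coordinate has sign opposite to the subvector formed by the others. Let $\eta_V=0$ otherwise.
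\item If $|V|=K-2$, add $\sqrt L$ when the two coordinates of $y_{-V}$ are equal.
\item If $|V|=K-1$, let $\eta_V=L^K$ when the remaining coordinate has level $K$, and $\eta_V=0$ otherwise.
\end{itemize}

Let $1\le t<K$ and let $y_{-T}$ be admissible with sign $\sigma$. In $\log p(y,T)$, each $j\in T$ contributes $L^t\,1\{y_j=(t,-\sigma)\}$ through $V=T\setminus\{j\}$. All other terms involving $y_T$ are $o(L^t)$. Hence $p(y_T\mid y_{-T},T)$ concentrates on the vector whose coordinates all equal $(t,-\sigma)$.

Similarly, $p(y\mid[K])$ concentrates on vectors whose levels all equal $K$. On these vectors only the $\sqrt L$ terms vary. In the limit, therefore, $p(y\mid[K])$ gives mass $1/2$ to each of the two constant vectors with entries $(K,1)$ and $(K,-1)$.

Let $q$ be the observed law of $p$, and apply (\ref{eq:zeta}) with $p'=p_{q,\lambda}$. After moving constants into the terms $\zeta_{\{k\}}$, we may take $G_T=\lambda\sum_{k\in T}(y_k-\frac12)+\sum_{V\subsetneq T}\zeta_V$. Here $\zeta_\emptyset=0$, and induction gives $\|\zeta_T\|\le\|G_T\|\le B_t|\lambda|/2$ for every $L$. We claim that
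\[
\zeta_T(y_{-T})\to\sigma B_t\lambda/2\qquad\text{for $t<K$ and admissible $y_{-T}$ of sign $\sigma$.}
\]
Indeed, at the vector on which $y_T$ concentrates, every $y_{-V}$ with $V\subsetneq T$ is admissible with sign $-\sigma$. By induction, $G_T$ tends there to
\[
-\frac{\sigma\lambda}2\Big(t+\sum_{V\subsetneq T}B_{|V|}\Big)=-\frac{\sigma B_t\lambda}2 .
\]
Since $G_T$ is bounded, the claim follows from (\ref{eq:zeta}).

By the claim, $G_{[K]}$ tends to $\pm B_K\lambda/2$ at the two constant vectors with entries $(K,\pm1)$. These vectors carry all the limiting mass of $p_{q,\lambda}(y\mid[K])$, with log odds $B_K\lambda$. Together with (a), this gives both limits.
\end{proof}

Part (b) allows arbitrary self-censoring with bounded conditional odds ratios. Thus the single offset of \citet{ren} already produces the worst case over all such departures, up to a factor of four.

\section{Asymptotic Studies for Binary Outcomes}

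The example in Theorem \ref{thm:bound}(c) uses the categories to record the stage at which a value was imputed. Binary outcomes cannot carry this information, and a different construction is needed.

\subsection{Reduction to an Interpolation Problem}

Code the outcomes as $x_k=2y_k-1$ and write $\chi(x_A)=\prod_{k\in A}x_k$. Fix a pattern distribution $\mu$ and nodes $z_1,\ldots,z_K\in(-1,1)$. For $a=(a_0,\ldots,a_{K-1})$, with the convention $a_K=0$, let
\[
g_s^a(x_S)=\sum_{T\subseteq S}a_t\,\chi(x_{S\setminus T}),
\]
and define a law with pattern distribution $\mu$ by
\begin{equation}
p^{a,\lambda}(x\mid S)\propto\exp\Big\{\chi(x_{-S})\,g_s^a(x_S)+\frac\lambda2\sum_{k\in S}x_k\Big\}\prod_{k=1}^K\big(1+z_{|S\cup\{k\}|}\,x_k\big).
\label{eq:family}
\end{equation}
Let $\E_z$ denote expectation over independent signs with mean $z$. Put
\[
z^{(\lambda)}=\tanh(\artanh z+\lambda/2),\qquad R(g,z)=\frac12\log\frac{\E_ze^{g}}{\E_ze^{-g}},\qquad r_s(a,\lambda)=R\big(g_s^a,z_s^{(\lambda)}\big),
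\]
with $r_0(a,\lambda)=a_0$.

\begin{lemma}
\label{lem:family}
Let $q$ be the observed law of $p^{a^0,0}$. Then $p_{q,\lambda}=p^{a(\lambda),\lambda}$, where $a(\lambda)$ is the unique solution of
\begin{equation}
r_s(a(\lambda),\lambda)=r_s(a^0,0),\qquad s=0,\ldots,K-1.
\label{eq:system}
\end{equation}
For arbitrary $a$, the law $p^{a,\lambda}$ has the form (\ref{eq:model}), and its observed law differs from $q$ by $\Delta_T=2|r_t(a,\lambda)-r_t(a^0,0)|$ for $T\ne[K]$.
\end{lemma}

\begin{proof}
We have $\chi(x_{-S})g_s^a(x_S)=\sum_{T\subseteq S}a_t\chi(x_{-T})$. The logarithm of the $k$th factor in (\ref{eq:family}) depends only on $x_k$ and $S\setminus\{k\}$. By M\"obius inversion it is a sum, over $T\subseteq S\setminus\{k\}$, of functions of $x_k$. Terms depending on $S$ alone expand in the same way, so (\ref{eq:model}) holds.

For $S\ne[K]$, summing (\ref{eq:family}) over $x_S$ gives a multiple of
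\[
\exp\{r_s(a,\lambda)\chi(x_{-S})\}\prod_{k\notin S}(1+z_{s+1}x_k).
\]
This gives the formula for $\Delta_T$. Finally, $r_s(a,\lambda)-a_s$ depends on $a$ only through $a_0,\ldots,a_{s-1}$, so (\ref{eq:system}) has exactly one solution.
\end{proof}

Changing $x_k$ from $-1$ to $1$ changes $g_s^a(x_S)$ by $2g_{s-1}^a(x_{S\setminus\{k\}})$. Also,
\begin{equation}
P_s^a(z):=\E_z\,g_s^a=\sum_{t=0}^s\binom st a_tz^{s-t}\qquad\text{satisfies}\qquad (P_s^a)'=sP_{s-1}^a.
\label{eq:appell}
\end{equation}
If $R$ is replaced by its linear part $\E_zg$, then (\ref{eq:system}) prescribes each derivative of $P_K^a$ at one node. This is the Abel--Gontcharoff problem.

\subsection{Results for a Fixed Number of Visits}

Let $A_n$ be the number of permutations of $[n]$ with $v_1>v_2<v_3>\cdots$. These are the Euler zigzag numbers $A_1,A_2,\ldots=1,1,2,5,16,61,272,\ldots$, and $A_n\sim2(2/\pi)^{n+1}n!$ \citep{stanley}.

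\begin{theorem}
\label{thm:euler}
For every $K\ge3$ and either choice of sign, there is a sequence of observed laws $q$ for $K$ binary outcomes along which, for every $\lambda$,
\[
\theta_*(p_{q,\lambda})\to\expit\big\{K(1\pm2^{K-2}A_{K-1})\lambda\big\}.
\]
\end{theorem}

\begin{proof}
Take $a^0_0=J$ and $a^0_{K-2}=L$. Choose $a^0_{K-1}$ so that $P_K^{a^0}(1)=P_K^{a^0}(-1)$, and let the other coefficients be zero. Set $z_1=z_K=0$. We first let $z_s\to(-1)^s$ for $2\le s\le K-1$, then $L\to\infty$, and then $J\to\pm\infty$. The curves $\lambda\mapsto\theta_*(p_{q,\lambda})$ are uniformly Lipschitz by Theorem \ref{thm:bound}(a), so an iterated limit is also a limit along one sequence.

Let $c=a(\lambda)-a^0$. The first two equations of (\ref{eq:system}) give $c_0=0$ and
\[
c_1=-\frac12\log\frac{\cosh(\lambda/2+J)}{\cosh(\lambda/2-J)},
\]
which tends to $\mp\lambda/2$ as $J\to\pm\infty$. The function $R$ is continuous up to $z=\pm1$, where $R(g_s^a,\pm1)=P_s^a(\pm1)$. After the first limit, the remaining equations are therefore $P_s^c((-1)^s)=0$ for $2\le s\le K-1$. In particular, $c$ does not depend on $L$. Integrating (\ref{eq:appell}) repeatedly, starting from $P_1^c=c_1$, gives
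\[
P_K^c(1)-P_K^c(-1)=K!\,c_1\int_{-1}^1dv_{K-1}\int_{(-1)^{K-1}}^{v_{K-1}}dv_{K-2}\cdots\int_{1}^{v_2}dv_1 .
\]
Up to a sign depending only on $K$, the integral is the volume of $\{v_1>v_2<v_3>\cdots\}$ in $[-1,1]^{K-1}$. This volume is $2^{K-1}A_{K-1}/(K-1)!$.

The log probability of $x$ in pattern $[K]$ contains the term $L\sum_{i<j}x_ix_j$, and its other nonconstant terms are free of $L$. As $L\to\infty$, the mass concentrates on the two constant vectors, with log odds $K\lambda+P_K^c(1)-P_K^c(-1)$. The two limits in $J$ give the two signs.
\end{proof}

Table \ref{tab} lists the resulting factors. For $K=6$, the curve $\expit(-1530\lambda)$ falls from about $0.99$ at $\lambda=-0.003$ to about $0.01$ at $\lambda=0.003$. In general, the optimal binary counterpart of $B_K$ lies between $K(1+2^{K-2}A_{K-1})\sim\frac12(4/\pi)^KK!$ and $B_K\sim(\log2)^{-K}K!$.

\begin{table}[htbp]
\centering
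\caption{Change in imputed log odds per unit of $\lambda$ when all $K$ visits are missed.}
\label{tab}
\begin{tabular}{l|rrrrrr}
\hline
$K$&3&4&5&6&7&8\\
\hline
Categorical, sharp bound $B_K$&18&104&750&6492&65562&756688\\
Binary, increasing example&9&36&205&1542&13671&139272\\
Binary, decreasing example&$-3$&$-28$&$-195$&$-1530$&$-13657$&$-139256$\\
\hline
\end{tabular}
\end{table}

Three binary outcomes are the fewest for which $\theta_*$ can decrease in $\lambda$. The case $K=1$ is immediate. For $K=2$, we have $\partial_\lambda\eta_{\{1\}}(y_2)=-\E(Y_1\mid y_2,S=\{1\})$, and symmetrically for $\eta_{\{2\}}$. Hence
\[
\partial_\lambda\theta_*=\operatorname{Cov}(\bar Y,\ \alpha_1Y_1+\alpha_2Y_2\mid S=[2])
\]
for some $\alpha_1,\alpha_2\in(0,2)$. This is positive, because $|\operatorname{Cov}(Y_1,Y_2)|<\operatorname{Var}(Y_k)$ for $k=1,2$ under any positive binary law.

\subsection{Results for Weakly Dependent Outcomes}

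The laws in Theorem \ref{thm:euler} are nearly degenerate. The next result shows that factorial amplification and reversal also occur when all the full conditional probabilities of the outcomes are close to $1/2$.

\begin{theorem}
\label{thm:weak}
Fix $0<\delta<1/2$. There is a constant $C_\delta$ such that, for all large $K$ and every pattern distribution $\mu$, one can find a binary observed law $q$ with pattern distribution $\mu$ and a number $0<\lambda_K\le C_\delta^K/K!$ with the following properties as $K\to\infty$.

(a) Under $p_{q,0}$, every probability $P(Y_k=1\mid Y_{-k},M)$ is within $\delta$ of $1/2$. Each law of $Y$ given $M$ is within a factor $1+o(1)$ of a product law.

(b) $\theta_*(p_{q,-\lambda_K})\to1$ and $\theta_*(p_{q,\lambda_K})\to0$.

(c) $\max_{S\ne[K]}|\theta_S(p_{q,\pm\lambda_K})-\theta_S(p_{q,0})|\to0$.

In particular, $\theta(p_{q,-\lambda_K})-\theta(p_{q,\lambda_K})=\mu([K])+o(1)$.
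\end{theorem}

\begin{proof}
We solve a linearization of (\ref{eq:system}) explicitly and control the error by Theorem \ref{thm:bound}(a). Constants $C$ depend only on $\delta$. Set
\[
\omega=5/\delta,\qquad J=(4\omega)^{-K},\qquad a^0=(J,0,\ldots,0),\qquad W_s=Ju\,s!\,\omega^{-s},
\]
where $u>0$ is chosen so that $W_{K-1}=K^{1/3}$. Then $W_K=K^{4/3}/\omega$ and $\lambda_K:=2u\le C_\delta^K/K!$. We treat $\lambda=2u$. For $\lambda=-2u$, replace the vector $c$ below by $-c$; all error bounds are unchanged.

\emph{Step 1: the nodes.} Let $\phi_s=\pi(s-1)/2$, $b_0=0$, and $b_s=s!\,\omega^{1-s}\cos\phi_s$ for $1\le s\le K-2$. For these $s$, (\ref{eq:appell}) shows that $P_s^b(z)/(s!\,\omega^{1-s})$ is the Taylor polynomial of degree $s-1$ of $\cos(\omega z-\phi_s)$ at zero. We choose $b_{K-1}$ and nodes $|z_s|\le\delta$ such that
\begin{equation}
\delta^2P_s^b(z_s)=s\,z_s^{s+1},\qquad 1\le s\le K-1.
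\label{eq:nodes}
\end{equation}

Take $z_1=\delta$, and $z_s=0$ for even $s\le K-2$. For odd $s$ with $3\le s\le K-2$, put $v=\omega z_s$. Equation (\ref{eq:nodes}) becomes
\[
\pm25\,Q(v)=v^{s+1}/(s-1)!,
\]
where $Q$ is the Taylor polynomial of $\cos v$ of degree $s-1$. We have $Q(0)=1$, $Q(2)\le-1/3$ and $2^{s+1}/(s-1)!\le8<25/3$. So for either sign there is a root $v\in(0,2)$.

Finally, choose $|z_{K-1}|\le\pi/\omega$ with $\cos(\omega z_{K-1}-\phi_{K-1})=1$, and solve (\ref{eq:nodes}) for $b_{K-1}$. Convergence of the Taylor series gives
\begin{equation}
b_{K-1}=(K-1)!\,\omega^{2-K}\{\cos\phi_{K-1}-1+o(1)\}.
\label{eq:last}
\end{equation}
Set $z_K=0$ and let $q$ be the observed law of $p^{a^0,0}$. Within each pattern, this law is a product law with means in $[-\delta,\delta]$, tilted by $e^{J\chi(x)}$. This proves (a).

\emph{Step 2: an approximate solution.} Let $c_s=Ju(\delta^2b_s-1\{s=1\})$. By (\ref{eq:nodes}),
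\begin{equation}
P_s^c(z_s)=-Ju\,s\,z_s^{s-1}(1-z_s^2),\qquad1\le s\le K-1.
\label{eq:cancel}
\end{equation}
Since $|b_s|\le3s!\,\omega^{1-s}$ and $s^2Ju\le CW_s$, we have $\|g_s^c\|\le\sum_t\binom st|c_t|\le CW_s$. Let $\varepsilon_s=|r_s(a^0+c,\lambda)-r_s(a^0,0)|$. Then $\varepsilon_0=0$, and we claim that
\begin{equation}
\varepsilon_s\le CW_s\,(J+u+W_s/s),\qquad1\le s\le K-1.
\label{eq:residual}
\end{equation}

Write $f=J\chi(x_S)$, $g=g_s^c$, $z=z_s$ and $z'=z_s^{(\lambda)}$, so that $|z'-z|\le u$. The difference $R(f+g,z')-R(f,z)$ is the sum of four terms.
\begin{enumerate}
\item $R(f+g,z')-R(f,z')-R(g,z')$. The mixed derivative of $\log\E_{z'}e^{\alpha f+\beta g}$ in $(\alpha,\beta)$ is a covariance of $f$ and $g$. So this term is at most $\|f\|\|g\|\le CJW_s$ in absolute value.

\item $R(g,z')-\E_{z'}g$. If each of $s$ independent coordinates changes $g$ by at most $D$, then $0\le\log\E e^{\pm(g-\E g)}\le sD^2/8$ \citep{mcdiarmid}. Here we may take $D=2\|g_{s-1}^c\|\le CW_s/s$, so the term is $O(W_s^2/s)$.

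\item $\E_{z'}g-\E_zg$. By (\ref{eq:appell}), its absolute value is at most $us\|g_{s-1}^c\|\le CuW_s$.

\item $R(f,z')-R(f,z)+\E_zg$. We have $R(f,z)=\artanh(z^s\tanh J)$, and the function $w\mapsto\artanh(w\tanh J)-Jw$ has derivative $O(J^3)$ on $[-1,1]$. Also $(z')^s-z^s=usz^{s-1}(1-z^2)+O(s^2u^2)$. The leading part cancels by (\ref{eq:cancel}), leaving $O(J^3su+Js^2u^2)=O((J+u)W_s)$.
\end{enumerate}
This proves (\ref{eq:residual}).

\emph{Step 3: the exact solution.} By Lemma \ref{lem:family}, Theorem \ref{thm:bound}(a) and $F_i\le2^ii!$, every $S$ satisfies
\[
d_S(p^{a^0+c,\lambda},p_{q,\lambda})\le2\sum_{t=1}^{K-1}\frac{K!}{t!}\,2^{K-t}\varepsilon_t\le CW_K\sum_{i=1}^{K-1}(2\omega)^i\Big(J+u+\frac{W_{K-i}}{K-i}\Big).
\]
The terms in $J$ and $u$ contribute $O(2^{-K})$ to the last sum. The inequality $n!/(n-i)!\ge(n!)^{i/n}\ge(n/e)^i$ gives
\[
\frac{W_{K-i}}{K-i}=K^{1/3}\omega^{i-1}\frac{(K-1-i)!}{(K-1)!}\le K^{1/3}\Big(\frac{e\omega}{K-1}\Big)^i,
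\]
so the remaining terms contribute $O(K^{-2/3})$. Therefore
\begin{equation}
\max_Sd_S(p^{a^0+c,\lambda},p_{q,\lambda})=O(K^{2/3}).
\label{eq:exact}
\end{equation}

\emph{Step 4: the pattern $[K]$.} Let $\bar x=K^{-1}\sum_kx_k$, and let $m_i(x)$ be the average of $\chi(x_A)$ over sets $A$ of size $i$. Then $|m_i|\le1$, and comparison of sampling with and without replacement gives $|m_i(x)-\bar x^i|\le i^2/K$. By (\ref{eq:last}), uniformly in $x$,
\[
\frac{g_K^b(x)}{K!\,\omega^{1-K}}=\sum_{i=1}^{K-1}\frac{\omega^i}{i!}\cos\Big(\phi_K-\frac{\pi i}2\Big)m_i(x)-\{1+o(1)\}\omega\bar x=H_K(\bar x)+o(1),
\]
where $H_K(v)=\cos(\omega v-\phi_K)-\cos\phi_K-\omega v$. Combining this with (\ref{eq:exact}), we obtain
\begin{equation}
\log p_{q,\pm\lambda_K}(x\mid[K])=\text{constant}\pm\delta^2K^{4/3}\{H_K(\bar x)+o(1)\}
\label{eq:profile}
\end{equation}
uniformly in $x$. There are only four possible functions $H_K$, and each is strictly decreasing. There are $2^K=e^{o(K^{4/3})}$ values of $x$. Hence $\bar x\to\mp1$ in probability, which proves (b).

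\emph{Step 5: the other patterns.} For large $K$ we have $W_s\le K^{1/3}$ for all $s<K$. Thus $d_S(p^{a^0+c,\lambda},p_{q,0})\le2\|g_s^c\|+K|\lambda|=O(K^{1/3})$, and (\ref{eq:exact}) gives $d_S(p_{q,\lambda},p_{q,0})=O(K^{2/3})$. These two laws have the same observed law. So both $p_{q,\lambda}(\cdot\mid S)$ and $p_{q,0}(\cdot\mid S)$ are at most $e^{O(K^{2/3})}$ times the product law of Step 1.

By Hoeffding's inequality, that product law gives probability at most $2e^{-2K\tau^2}$ to a deviation of $\bar Y$ from its mean exceeding $\tau$. Under both laws, therefore, $\bar Y$ concentrates at this same mean, uniformly in $S\neq[K]$. This proves (c).
\end{proof}

\section{Application to Sample Size}

We now suppose that NSC holds exactly. Let $\mathcal N(\mu)$ be the class of binary NSC laws with pattern distribution $\mu$ and with $q(y_{-S}\mid S)\ge3^{-K}$ for all $S$ and $y_{-S}$. We assume that $\min_S\mu(S)\ge c_0^K$ for a fixed $c_0>0$. Every observed cell can then be estimated to any fixed relative accuracy from $e^{O(K)}$ participants, so a larger requirement cannot be attributed to empty cells.

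The sample complexity at accuracy $\kappa$ is the least number $N$ of independent participants for which some estimator has error at most $\kappa$ with probability at least $2/3$ under every law in $\mathcal N(\mu)$. Constants below may depend on $c_0$, $w$, $\rho$ and $\kappa$.

\begin{theorem}
\label{thm:sample}
(a) Suppose that $\mu([K])\ge w$ for a fixed $w>0$, and fix $0<\kappa<w/2$. The sample complexity of estimating the prevalence $\theta$ is $(K!)^2e^{O(K)}$.

(b) Suppose that under $\mu$ the visits are missed independently with a fixed probability $\rho\in(0,1)$, and fix $0<\kappa<1/4$. The sample complexity of estimating the law of $(Y,M)$ in total variation is $K^{2\rho K}e^{O(K)}$.

In both cases the plug-in estimator attains the stated order.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $m=K$ in (a) and $m=\lceil\rho K+K^{2/3}\rceil$ in (b), so that $\mu(|S|>m)\to0$. Put $\gamma=\kappa/(6F_m)$, and let $\hat q$ be the empirical observed law. Each of its $3^K$ cells has probability at least $(c_0/3)^K$. By Chebyshev's inequality and a union bound, if $N\ge3(9/c_0)^K\gamma^{-2}$, then $|\hat q/q-1|\le\gamma$ in every cell with probability at least $2/3$.

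On this event $\Delta_T\le3\gamma$. Since $\sum_{T\subsetneq S}F_{s-t}\le2F_s$, Theorem \ref{thm:bound}(a) gives $d_S(p_{\hat q,0},p_{q,0})\le\kappa$ for $s\le m$. The total variation error is thus at most $\gamma+\kappa/4+\mu(|S|>m)\le\kappa$ for large $K$. This also bounds the error in $\theta$. The required $N$ is at most $(m!)^2e^{O(K)}$, which is the stated order in both cases.

\emph{Lower bounds.} We use Le Cam's two-point method. If the log ratio of two observed laws is bounded by $\tau\le1$ in absolute value, their Kullback--Leibler divergence is at most $(e^\tau-1)^2\le4\tau^2$. By Pinsker's inequality, samples of size $N$ from them are within $\tau\sqrt{2N}$ in total variation. If the two targets are more than $2\kappa$ apart, success with probability $2/3$ under both laws therefore requires
\begin{equation}
N\ge1/(18\tau^2).
\label{eq:lecam}
\end{equation}

To obtain NSC laws from the sensitivity model, we delete the offset. Let $\tilde p_\lambda$ have pattern distribution $\mu$ and
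\[
\tilde p_\lambda(y\mid S)\propto p_{q,\lambda}(y\mid S)\exp\Big(-\lambda\sum_{k\in S}y_k\Big).
\]
This is an NSC law within a factor $e^{K|\lambda|}$ of $p_{q,\lambda}$. Its observed law is within the same factor of $q$.

For (a), take $q$ from Theorem \ref{thm:weak} with $\delta=1/4$. Then $q(y_{-S}\mid S)\ge e^{-2J}(3/8)^K$, so $\tilde p_{\pm\lambda_K}\in\mathcal N(\mu)$ for large $K$. Their prevalences differ by at least $w-o(1)>2\kappa$. Now apply (\ref{eq:lecam}) with $\tau=2K\lambda_K$.

For (b), let $n=\lfloor\rho K-K^{2/3}\rfloor$. Take $J$, $\lambda=\lambda_n$ and $z_1,\ldots,z_{n-1}$ from the proof of Theorem \ref{thm:weak} for $n$ visits, again with $\delta=1/4$. Put $z_s=0$ for $n\le s\le K$. Let $q$ be the observed law of $p^{a^0,0}$ for $K$ visits, where $a^0=(J,0,\ldots,0)$. As before, $p_{q,0}$ and $\tilde p_\lambda$ belong to $\mathcal N(\mu)$.

The equations (\ref{eq:system}) with $s<n$ are the same as for $n$ visits. So (\ref{eq:profile}) shows that $g_s=g_s^{a(\lambda)}$ satisfies $\osc g_n\ge\beta n^{4/3}$ for a constant $\beta>0$. The same lower bound holds for all $s\ge n$, because
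\[
\osc g_s\ge2\|g_{s-1}\|\ge\osc g_{s-1}.
\]

Fix $S$ with $n\le s<K$, and put $z=\tanh(\lambda/2)$. Under $p_{q,\lambda}$, the imputation distribution is $\nu_+$ or $\nu_-$ according to the sign of $\chi(x_{-S})$, where $\nu_\pm$ is the product law with mean $z$ tilted by $e^{\pm g_s}$. Each atom of this product law has mass at least $3^{-K}$. Therefore
\[
\sum_{x_S}\sqrt{\nu_+(x_S)\nu_-(x_S)}=\big(\E_ze^{g_s}\,\E_ze^{-g_s}\big)^{-1/2}\le3^Ke^{-\beta n^{4/3}/2}\to0.
\]
Hence the set $U=\{\nu_+>\nu_-\}$ has $\nu_+(U)\to1$ and $\nu_-(U)\to0$, uniformly in $S$. The event
\[
\{\chi(x_{-S})=1,\ x_S\in U\}\ \cup\ \{\chi(x_{-S})=-1,\ x_S\notin U\}
\]
has probability $1-o(1)$ under $p_{q,\lambda}(\cdot\mid S)$. It has probability $1/2+o(1)$ under $p_{q,0}(\cdot\mid S)$, which is within a factor $e^{2J}$ of uniform.

Since $\mu(n\le|S|<K)\to1$, the laws $p_{q,0}$ and $\tilde p_\lambda$ are at least $1/2-o(1)>2\kappa$ apart in total variation. Applying (\ref{eq:lecam}) with $\tau=K\lambda_n$ gives $N\ge(n!)^2C^{-K}=K^{2\rho K}e^{O(K)}$.
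\end{proof}

\section{Discussion}

Under NSC, the imputations for a pattern are built from those for all of its subpatterns, and a perturbation can accumulate along every chain of subpatterns. Our results show that this accumulation really occurs and that no choice of estimator avoids it. It is not shared by all identifying assumptions. The complete-case restriction of \citet{little} imputes every pattern directly from the complete cases. Tilting those imputations by $\exp(\lambda\sum_{k\in S}y_k)$ gives $d_S\le s|\lambda|$, and an error in $q$ gives $d_S\le\Delta_\emptyset$. The plug-in argument of Section 4 then needs only $e^{O(K)}$ participants.

Our lower bounds describe the worst case, and some observed laws behave much better. Suppose that $q$ arises from binary data missing completely at random. Differentiating the identifying recursion shows that $\partial_\lambda\log p_{q,\lambda}(y,S)$ is the unique family of functions $\sum_{k\in S}y_k+\sum_{T\subseteq S}\zeta_T(y_{-T})$ with mean zero given the observed data. At $\lambda=0$ it therefore equals $\sum_{k\in S}\{y_k-\E(Y_k\mid y_{-k})\}$. For $k\in S$, the probability $P(Y_k=1\mid S)$ then has slope $\E\operatorname{Var}(Y_k\mid Y_{-k})\in(0,1/4]$ at $\lambda=0$.

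The effect of a given odds ratio thus depends heavily on the observed law. In applications, it is advisable to report the imputed prevalences that each value of $\lambda$ implies, in keeping with the calibration proposed by \citet{tompsett}. In particular, with three or more visits, a belief that missed visits conceal more drug use than NSC implies does not by itself justify examining only $\lambda\ge0$.

These results concern the unrestricted NSC model, and our examples use interactions of high order. They do not show that the trial analysis of \citet{ren}, which omitted such interactions, is unstable. They do show that, for uniform guarantees, some restriction beyond NSC remains necessary even in samples large enough to estimate every observed cell accurately.

Two questions remain open. We have not determined the optimal binary constant, whose ratio to $K!$ has exponential growth rate between $4/\pi\approx1.27$ and $1/\log2\approx1.44$. We also do not know whether the lower bound in Theorem \ref{thm:sample}(b) holds when the target is the prevalence alone.

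\end{document}
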